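# Calibrating Sets of Probabilities Without Randomization: A Minimax Criterion and a Rank Law

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent repeatedly observes $X$ and forecasts $Y$, both finite-valued, by announcing a convex set of distributions. In each round, a bookie who knows her strategy and the past picks the joint distribution from a set $\mathcal P$. How imprecise must a deterministic agent be in order to be calibrated? For every $\mathcal P$ and every menu of permitted forecasts, we express the optimal long-run $\ell_1$ calibration error as a gap between a priori and a posteriori minimax losses. For a given menu, one strategy attains this error for all $\mathcal P$ at once. In particular, precise forecasts can be calibrated if and only if, in every decision problem, some deterministic use of $X$ guarantees as much as randomization does under complete ignorance. If $\mathcal P$ is a sufficiently small neighborhood of a strictly positive distribution whose matrix has rank $r$, the forecasts need dimension exactly $|\mathcal Y|-r$, whereas conditioning on any partition gives dimension $|\mathcal Y|-1$. Finally, when a closed set of strictly positive distributions is enlarged by contamination, the optimal expected cumulative error is logarithmic below a critical level and linear above it.

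## 1 INTRODUCTION

Consider a forecaster who knows only that each day's observation $X$ and outcome $Y$ are drawn from some distribution in a set $\mathcal P$, possibly a different one each day. She would like to be *calibrated* [Dawid 1982]: over the days on which she announces a set $R$ of distributions, the empirical distribution of $Y$ should approach $R$. Announcing all distributions achieves this and says nothing. How much can she afford to say?

Grünwald and Halpern [2008] (GH below) study a one-round version of this question. They connect sharp calibration with *$\mathcal C$-conditioning*, that is, conditioning $\mathcal P$ on the cell of a partition that contains the observation. Their journal version [2011] makes the connection for convex $\mathcal P$. The resulting sets can be large, and because of *dilation* [Seidenfeld and Wasserman 1993] they can be larger than the set held before the observation. GH also study minimax decisions, through two games against a bookie, and find that the minimax and calibration criteria can disagree.

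An update rule in the sense of GH has no memory, but an actual forecaster can consult her record. If she can also randomize, she can be calibrated with precise forecasts whatever $\mathcal P$ is [Foster and Vohra 1998]. If she is deterministic and knows nothing, she cannot [Oakes 1985; Dawid 1985]. So calibration can force imprecision only on an agent whose forecasts are determined by her evidence. We determine how much it forces, for every $\mathcal P$ on a finite space.

The answer is given by the minimax criterion. A menu of forecasts can be calibrated exactly when, for every loss function, the deterministic a priori minimax loss of $\mathcal P$ is at most the worst a posteriori minimax loss on the menu. When this fails, the largest normalized violation is the optimal calibration error (Theorem 3.1). The agent does not need to know $\mathcal P$ to attain it. For precise forecasts, this identifies exactly the sets $\mathcal P$ to which the Oakes–Dawid impossibility applies.

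The two games of GH now give very different answers. If the observations are arbitrary and the bookie moves after seeing them, a closed menu must cover every conditional set. If he moves first, the agent can do far better than any form of conditioning. Near a strictly positive distribution, the number of dimensions of imprecision that she needs is $|\mathcal Y|$ minus the rank of its matrix of probabilities (Theorem 4.3). When $|\mathcal X|\ge|\mathcal Y|$, this number is zero for almost every distribution. The amount of contamination that precise forecasts then tolerate is given, within absolute constants, by a smallest singular value (Theorem 4.2). Section 5 treats rates of convergence and the role of randomization.

The use of Blackwell's [1956] approachability theory for calibration goes back to Foster [1999]; see also Mannor and Stoltz [2010] and Foster and Hart [2021]. Our basic upper bound follows the no-regret version of this method [Abernethy, Bartlett, and Hazan 2011]. That a forecaster can cancel past errors by misreporting is also known [Qiao and Valiant 2021; Haghtalab et al. 2024]. What we add is an exact account of when partial knowledge lets her do so without coins, and of the imprecision that remains otherwise. Proofs are in the appendix.

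## 2 NOTATION AND DEFINITIONS

**Preliminaries:** The spaces $\mathcal X$ and $\mathcal Y$ are finite, $m=|\mathcal Y|\ge2$, and $\mathcal P\subseteq\Delta(\mathcal X\times\mathcal Y)$ is nonempty. We write $(\mathcal P\mid E)_{\mathcal Y}$ for the set of conditional distributions of $Y$ given $E$, under those members of $\mathcal P$ that give $E$ positive probability. Functions and distributions on $\mathcal Y$ are viewed as vectors, and $e_y$ is the point mass at $y$. For $w:\mathcal Y\to\mathbb R$ and $R\subseteq\Delta(\mathcal Y)$, let

$$\operatorname{osc}w=\max w-\min w,\qquad \overline E_Rw=\sup_{q\in R}E_qw .$$

Distances between distributions are in total variation, and distances between sets are the corresponding Hausdorff distances. The *$\eta$-contamination* of $\mathcal P$, for $\eta\in[0,1]$, is

$$\mathcal P^\eta=\{(1-\eta)\Pr+\eta Q:\ \Pr\in\mathcal P,\ Q\in\Delta(\mathcal X\times\mathcal Y)\}.$$

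A distribution is *positive* if every pair $(x,y)$ has positive probability. A set is positive if it is closed and all its members are positive. The *rank* of $\Pr$ is that of the matrix $(\Pr(x,y))$.

**Forecasts:** A *forecast* is a nonempty closed convex subset of $\Delta(\mathcal Y)$. A *menu* $\mathcal M$ is any nonempty family of forecasts. The menu $\mathcal S$ of *precise* forecasts consists of all singletons. Round $t$ of the *repeated $\mathcal P$-game* goes as follows.

1. The bookie, who knows the agent's strategy and all earlier rounds, chooses $\Pr_t\in\mathcal P$.
2. A pair $(x_t,y_t)$ is drawn from $\Pr_t$, and the agent sees $x_t$.
3. The agent announces $R_t\in\mathcal M$, and then sees $y_t$.

Unless we say otherwise, the agent is deterministic. The past then determines a rule $f_t:\mathcal X\to\mathcal M$ with $R_t=f_t(x_t)$.

**Calibration:** Suppose that $R$ is announced $n_R$ times in the first $T$ rounds, and that $\bar y_R$ is the empirical distribution of the outcomes in those rounds. The *cumulative calibration error* is

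$$K_T=\sum_R n_R\operatorname{dist}(\bar y_R,R)=\sum_R\ \max_{w\in[0,1]^{\mathcal Y}}\ \sum_{t\le T:\,R_t=R}\big(w(y_t)-\overline E_Rw\big).\tag{1}$$

The second equality follows from the minimax theorem. It shows that one round changes the error by at most 1, and that the error is subadditive over blocks of rounds.

A strategy is *calibrated* if $K_T/T\to0$ almost surely against every bookie. A menu is *attainable* for $\mathcal P$ if some deterministic strategy using that menu is calibrated.

Suppose that the agent uses the same rule $f$ in every round. By the martingale law of large numbers, she is calibrated if and only if $(\mathcal P\mid f(X)=R)_{\mathcal Y}\subseteq R$ for all $R$. This is the definition of GH. So without memory she can only announce supersets of the results of $\mathcal C$-conditioning.

**Example 2.1:** Let $X$ be a fair bit, and let $\mathcal P$ allow every $\Pr(Y=1\mid X=0)\in[0.1,0.3]$ together with every $\Pr(Y=1\mid X=1)\in[0.7,0.9]$. Conditioning gives these two intervals, and ignoring $X$ gives $[0.4,0.6]$. Every calibrated memoryless rule therefore announces intervals of width at least $0.2$. We shall see that with memory the width can be zero. The agent can assign a round with $X=0$ to a forecast that has so far been followed by too many ones, and a round with $X=1$ to one that has been followed by too few. ∎

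## 3 CALIBRATION AND THE MINIMAX CRITERION

Let $L:\mathcal Y\times\mathcal A\to\mathbb R$ be a loss function, with $\mathcal A$ any finite set of actions. Define

$$V(\mathcal P,L)=\min_{\delta:\mathcal X\to\mathcal A}\ \sup_{\Pr\in\mathcal P}E_{\Pr}L(Y,\delta(X)),\qquad U(\mathcal M,L)=\sup_{R\in\mathcal M}\ \min_{a\in\mathcal A}\ \overline E_RL(\cdot,a).$$

Thus $V$ is the a priori minimax loss over deterministic decision rules, and $U$ is the worst deterministic minimax loss that a forecast on the menu can report. Call $L$ *normalized* if $\operatorname{osc}L(\cdot,a)\le1$ for each $a$, and put

$$\kappa(\mathcal P,\mathcal M)=\sup_{L\text{ normalized}}\big(V(\mathcal P,L)-U(\mathcal M,L)\big).$$

The zero loss function shows that $\kappa\ge0$.

**Theorem 3.1:** *Fix a menu $\mathcal M$.*

*(a) For every $\mathcal P$, every $c<\kappa(\mathcal P,\mathcal M)$, and every deterministic strategy, some bookie forces $EK_T\ge cT$ for all $T$, and $\liminf K_T/T\ge c$ almost surely.*

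*(b) There is a deterministic strategy, not depending on $\mathcal P$, such that for every $\mathcal P$ and every bookie, $\limsup K_T/T\le\kappa(\mathcal P,\mathcal M)$ almost surely.*

*Hence $\mathcal M$ is attainable for $\mathcal P$ if and only if $V(\mathcal P,L)\le U(\mathcal M,L)$ for every loss function $L$.*

By von Neumann's theorem, $U(\mathcal S,L)$ is the value of the matrix game $L$:

$$\operatorname{val}(L)=\min_{\alpha\in\Delta(\mathcal A)}\max_y\sum_a\alpha(a)L(y,a).$$

This is what can be guaranteed by an agent who knows nothing but can randomize.

**Corollary 3.2:** *Precise forecasts are attainable for $\mathcal P$ if and only if $V(\mathcal P,L)\le\operatorname{val}(L)$ for every $L$. If $\mathcal Y=\{0,1\}$, this holds if and only if, for all $p,\lambda\in[0,1]$, there is a set $B\subseteq\mathcal X$ such that*

$$E_{\Pr}\big[(\mathbf 1_B(X)-\lambda)(Y-p)\big]\le0\quad\text{for all }\Pr\in\mathcal P.\tag{2}$$

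In Example 2.1, take $B=\emptyset$ if $p\le0.4$, $B=\mathcal X$ if $p\ge0.6$, and $B=\{0\}$ otherwise. This proves the claim made there.

In the second game of GH, the $\mathcal P$-$X$-game, an observation $x$ that is possible under $\mathcal P$ is selected first, and the bookie then chooses from $\mathcal P\mid X=x$. In the repeated version we require calibration however the observations are selected. This amounts to the repeated game for the set $\bigcup_x(\mathcal P\mid X=x)$.

**Corollary 3.3:** *A closed menu $\mathcal M$ is attainable in the repeated $\mathcal P$-$X$-game if and only if every $(\mathcal P\mid X=x)_{\mathcal Y}$ is contained in a member of $\mathcal M$.*

So memory does not enlarge the class of attainable closed menus in that game, and dilation cannot be avoided. The agent in Example 2.1 escapes because she can count on both observations to recur.

## 4 HOW MUCH IMPRECISION IS NEEDED

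Throughout this section, fix a positive distribution $\Pr_0$, with marginals $\pi$ on $\mathcal X$ and $\mu$ on $\mathcal Y$. Let $\mathcal N_\eta=\{\Pr_0\}^\eta$. For $\eta>0$, this is a neighborhood of $\Pr_0$, and conditioning it on any nonempty set of observations gives a forecast of full dimension $m-1$.

We first ask for which functions of $Y$ the agent can report a single expectation.

**Definition 4.1:** Let $W$ be a linear space of functions on $\mathcal Y$ that properly contains the constants. A forecast $R$ is *precise on $W$* if, for each $w\in W$, $E_qw$ is the same for all $q\in R$. Let

$$s(W)=\min\Big\{E_{\Pr_0}\big|E_{\Pr_0}[w(Y)\mid X]\big|\ :\ w\in W,\ E_\mu w=0,\ \operatorname{osc}w=1\Big\}.\quad∎$$

The number $s(W)$ measures how far the observation moves the expectation of the least predictable function in $W$. It is a smallest singular value of conditional expectation, for the norms that suit our problem.

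**Theorem 4.2:** *The menu of forecasts that are precise on $W$ is attainable for $\mathcal N_\eta$ if $\eta\le s(W)/9$, and then $m+1$ forecasts suffice. It is not attainable if $\eta>2s(W)$.*

The constants do not depend on $\mathcal X$, $\mathcal Y$, or $\Pr_0$. Note that $s(\mathbb R^{\mathcal Y})>0$ exactly when $\Pr_0$ has rank $m$. When the rank is smaller, the agent might hope to gain by being precise in different directions on different days. The next theorem shows that this saves no dimensions. Let $\mathcal M_k$ consist of all forecasts of affine dimension at most $k$.

**Theorem 4.3:** *Let $\Pr_0$ be positive, of rank $r$.*

*(a) There is an $\eta>0$ such that $\mathcal M_{m-r}$ is attainable for $\mathcal N_\eta$.*

*(b) If $0\le k<m-r$, then $\kappa(\mathcal N_\eta,\mathcal M_k)\ge\eta\min_y\mu(y)$ for every $\eta$.*

*Consequently, for every sufficiently small set $\mathcal P$ with $\Pr_0$ in its interior, the least $k$ for which $\mathcal M_k$ is attainable is $m-r$.*

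If $|\mathcal X|<|\mathcal Y|$, it follows that no set with nonempty interior allows precise forecasts. If $|\mathcal X|\ge|\mathcal Y|$, almost every distribution has a neighborhood that allows them.

The contrast with conditioning can be extreme. Take $\Pr_0$ of rank $m$, fix $0<\eta\le s(\mathbb R^{\mathcal Y})/9$, and split each observation into many equally likely copies. This leaves $s$ unchanged, so precise forecasts remain attainable. But every $(\mathcal N_\eta\mid X=x)_{\mathcal Y}$ tends to all of $\Delta(\mathcal Y)$, since the bookie can put all the contamination on $x$.

The forecasts used for Theorem 4.2 stay close to $\mu$, and so say little about the observation. For small $\eta$, the agent can instead stay close to her nominal posterior.

**Theorem 4.4:** *Let $\Pr_0$ be positive, of rank $m$. There is a $c>0$, depending only on $\Pr_0$, such that for every integer $n\ge2$ and every $\eta\le c/n$, some deterministic strategy with precise forecasts is calibrated for $\mathcal N_\eta$ and announces*

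$$\Big(1-\frac1n\Big)\Pr\nolimits_0(\cdot\mid X=x_t)+\frac1n\,\mu$$

*in every round $t$ that is not a multiple of $n$.*

## 5 RATES AND RANDOMIZATION

A forecaster who reports the true conditional probabilities of a fixed positive distribution has error of order $\sqrt T$, from sampling noise alone. With any room to spare, our agent does much better.

**Theorem 5.1:** *Let $\mathcal P$ be positive. If $\mathcal M$ is attainable for $\mathcal P^\eta$ for some $\eta>0$, then a deterministic strategy using finitely many members of $\mathcal M$ has $EK_T=O(\log T)$ in the repeated $\mathcal P$-game, uniformly over bookies.*

*Consequently, for every positive $\mathcal P$ and every $\mathcal M$, there is an $\eta^*\in[0,1]$ such that the optimal worst-case expected error for $\mathcal P^\eta$ is $O(\log T)$ if $\eta<\eta^*$, and $\Theta(T)$ if $\eta>\eta^*$.*

For precise forecasts and $\mathcal P=\{\Pr_0\}$, Theorem 4.2 places $\eta^*$ between $s/9$ and $2s$, where $s=s(\mathbb R^{\mathcal Y})$.

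Now allow the agent to randomize, with the coins of each round hidden from the bookie until that round ends. She can then always be calibrated, and rank determines whether she can beat sampling noise.

**Theorem 5.2:** *Let $\mathcal P$ be positive and convex, and consider randomized strategies with precise forecasts. If every member of $\mathcal P$ has rank $m$, some strategy has $EK_T=O(\log T)$, uniformly over bookies. Otherwise, a bookie who uses one fixed distribution forces $EK_T=\Omega(\sqrt T)$ on every strategy.*

Finally, the observation may itself be a randomizing device. Let $\mathcal D_N$ consist of all distributions under which $X$ is uniform on $N$ values and independent of $Y$. The repeated $\mathcal D_N$-game is the classical calibration problem for a forecaster who may roll one fair $N$-sided die per round, with earlier rolls public.

**Theorem 5.3:** *For $N\ge m$, we have $\kappa(\mathcal D_N,\mathcal S)=\Theta(\sqrt m/N)$, with absolute constants.*

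So no fixed number of such random bits per round suffices for calibration. For $\varepsilon$ small relative to $1/\sqrt m$, long-run error $\varepsilon$ requires and is achieved by $\log_2(\sqrt m/\varepsilon)+O(1)$ bits per round.

## 6 DISCUSSION

Calibration leads to conditioning when the agent has no memory, or when she cannot rely on any observation to recur. In general, what it demands is described by the deterministic a priori minimax loss. Corollary 3.2 is related in spirit to the elimination of randomization by Dvoretzky, Wald, and Wolfowitz [1951]. There, atomless observations imitate a coin. Here, finitely many informative observations can make the coin unnecessary.

We do not claim that acting on our forecasts is a priori minimax optimal. Nor should they be read as conditional probabilities given $X$: the agent passes the test partly by choosing which rounds to group together. A justification of conditioning by calibration therefore needs a restriction on memory or a stronger test.

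Other ways around the Oakes–Dawid theorem weaken the test. Kakade and Foster [2008] use continuous test functions. Gupta and Ramdas [2022] let the forecaster name two nearby probabilities and score her on the one closer to the outcome. We keep the usual $\ell_1$ error, and our lower bounds do not apply to these weaker notions. Fröhlich and Williamson [2024] develop calibration for imprecise forecasts relative to a data model and a decision problem, with forecasts that are fixed functions of the observation.

For unrestricted binary outcomes, even randomized forecasters cannot achieve error $O(\sqrt T)$ [Qiao and Valiant 2021]; see [*Optimal Sequential Calibration* 2026] for recent work on that problem. We have not determined the exact rate at the critical level of Theorem 5.1, or in the second case of Theorem 5.2.

## APPENDIX: PROOFS

Adding a constant to $L$, or multiplying it by a positive constant, has the same effect on $V$ and $U$. So to verify attainability it suffices to show that $U\le0$ implies $V\le0$. We also use the fact that the space of all forecasts is compact, so that every menu has finite $h$-nets and a countable dense subset.

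**Proof of Theorem 3.1:** (a) Choose a normalized $L$ with $V-U>c$, and let $a(R)$ minimize $\overline E_RL(\cdot,a)$. Up to an additive constant, $L(\cdot,a(R))$ lies in $[0,1]^{\mathcal Y}$. So (1) gives

$$K_T\ge\sum_{t\le T}\big(L(y_t,a(R_t))-U\big).\tag{3}$$

The bookie knows the decision rule $x\mapsto a(f_t(x))$, and can choose $\Pr_t$ to make its expected loss at least $U+c$. The terms in (3) are then bounded and have conditional expectation at least $c$. Both claims follow, the second by the martingale law of large numbers.

(b) First suppose that $\mathcal P$ is known. Fix a countable dense $\mathcal M'\subseteq\mathcal M$, and a finite $h$-net $\mathcal F\subseteq\mathcal M'$ of $\mathcal M$.

For each $R\in\mathcal F$, run online gradient ascent [Zinkevich 2003] on $[0,1]^{\mathcal Y}$. In rounds with $R_t=R$, give it the concave payoff $w\mapsto w(y_t)-\overline E_Rw$. The domain has Euclidean diameter $\sqrt m$, and the supergradients $e_{y_t}-q$ have norm at most $\sqrt2$. So its regret after $n$ such rounds is at most $3\sqrt{mn}$.

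Let $w_{t,R}$ be its iterate at the start of round $t$. Define a normalized loss function with action set $\mathcal F$ by

$$L_t(y,R)=w_{t,R}(y)-\overline E_Rw_{t,R}.$$

Every member of $\mathcal M$ is within $h$ of a member of $\mathcal F$, so $U(\mathcal M,L_t)\le h$. Hence $V(\mathcal P,L_t)\le\kappa+h$. Let $f_t$ be a rule that attains $V(\mathcal P,L_t)$. By (1), the regret bound, and Cauchy–Schwarz,

$$EK_T\le E\sum_{t\le T}L_t(y_t,R_t)+3\sqrt{m|\mathcal F|T}\le(\kappa+h)T+3\sqrt{m|\mathcal F|T}.\tag{4}$$

We remove the dependence on $\mathcal P$ by trying strategies in blocks, in the manner of de Farias and Megiddo [2006]. A *plan* is a deterministic strategy for a fixed finite number of rounds, with forecasts in $\mathcal M'$. There are countably many plans. List them with lengths $\tau_1=1,\tau_2,\dots$. By (4), for every $\mathcal P$ and $\varepsilon>0$, some plan $j^*$ has expected error at most $(\kappa+\varepsilon)\tau_{j^*}$ against every bookie.

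The agent runs one plan afresh in each block. The *score* of a plan is the sum of the errors of its completed blocks, each computed separately, divided by their total length. When a block starts in round $t$, plan $j$ is *available* if $\tau_1+\dots+\tau_j\le t^{1/3}$. If some available plan has been run fewer than $t^{1/3}$ times, she runs the first such plan, and the block is a *trial*. Otherwise she runs the first available plan of least score.

Trials take up $O(T^{2/3})$ of the first $T$ rounds. So infinitely many blocks are not trials, and every plan is run infinitely often. By the martingale law of large numbers, there is almost surely a time $t_0$ after which $j^*$ is available and has score at most $\kappa+2\varepsilon$.

For each plan, consider its last block that starts in $(t_0,T]$ and is not a trial. Its earlier blocks have total error at most $\kappa+2\varepsilon$ times their total length, and its later blocks are trials. If it has no such block, all its blocks up to time $T$ are trials or start by time $t_0$. The selected last blocks have total length at most $T^{1/3}$. Subadditivity now gives

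$$K_T\le(\kappa+2\varepsilon)T+O(t_0+T^{2/3}).$$

As $\varepsilon$ is arbitrary, (b) follows. ∎

**Proof of Corollary 3.2:** Only the binary criterion needs proof. The two actions with losses $(1-\lambda)(y-p)$ and $-\lambda(y-p)$ form a game of value 0, and (2) says that $V\le0$ for this game. So (2) is necessary.

Conversely, let $\operatorname{val}(L)=0$. If some action has loss at most 0 for both outcomes, then $V\le0$. Suppose not, and let $p$ be a maximin probability of $Y=1$. Each action in the support of an optimal mixture has expected loss 0 under $p$, so its loss has the form $b(y-p)$. Each has positive loss for some outcome. If all the slopes $b$ had the same sign, this would be the same outcome, contradicting the optimality of the mixture. So two of the slopes have opposite signs. After a common rescaling they are $1-\lambda$ and $-\lambda$, and (2) gives $V\le0$. ∎

**Proof of Corollary 3.3:** Write $Q_x=(\mathcal P\mid X=x)_{\mathcal Y}$ for each possible $x$. In this game, $V=\max_x\min_a\overline E_{Q_x}L(\cdot,a)$. If each $Q_x$ lies in a member of $\mathcal M$, then $V\le U$.

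Suppose that some $Q_x$ lies in no member. For each $R\in\mathcal M$, separation gives a function $w$ with $\overline E_Rw<0<\overline E_{Q_x}w$. The first inequality persists in a neighborhood of $R$. Since $\mathcal M$ is compact, finitely many such functions serve for all $R$. Taking them as the losses of the actions gives $U\le0<V$. ∎

**Proof of Theorem 4.2:** Write $s=s(W)\le1$, and suppose that $\eta\le s/9$. Use indices $i\in\{*\}\cup\mathcal Y$. Put $p_*=\mu$ and $p_z=(1-2\eta)\mu+2\eta e_z$ for $z\in\mathcal Y$. Our menu consists of the sets

$$R_i=\{q\in\Delta(\mathcal Y):E_qw=E_{p_i}w\text{ for all }w\in W\}.$$

Let $L$ have $U\le0$ for this menu, and choose actions $a_i$ with $\overline E_{R_i}L(\cdot,a_i)\le0$. Since $W$ contains the constants, linear programming duality gives $v_i\in W$ with $v_i\ge L(\cdot,a_i)$ and $E_{p_i}v_i=0$. Let $w_i=v_i-E_\mu v_i$. Then

$$v_*=w_*,\qquad v_z=w_z-2\eta\,w_z(z).$$

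Now fix a maximizer $z$ of $w_*$. Put $A=w_*(z)\ge0$ and $D=\operatorname{osc}(w_z-w_*)$. Since $w_z-w_*$ has mean zero, its absolute value is at most $D$. Hence $\max w_z\le A+D$ and $w_z(z)\ge A-D$.

If $D\le A/3$, always play $a_z$. Under every member of $\mathcal N_\eta$, the expected loss is at most

$$\eta\max w_z-2\eta\,w_z(z)\le\eta(3D-A)\le0.$$

If $D>A/3$, play $a_{i(x)}$, where $i(x)\in\{*,z\}$ minimizes $E_{\Pr_0}[w_i(Y)\mid X=x]$. Both functions have mean zero, so

$$E_{\Pr_0}w_{i(X)}(Y)=-\tfrac12E_{\Pr_0}\big|E_{\Pr_0}[(w_z-w_*)(Y)\mid X]\big|\le-sD/2 .$$

Under every member of $\mathcal N_\eta$, the expected loss is therefore at most

$$-(1-\eta)\frac{sD}2+\eta(A+D)+2\eta\max(0,D-A)\le D\Big(4\eta-(1-\eta)\frac s2\Big)\le0 .$$

The last step uses $\eta\le s/9$ and $1-\eta\ge8/9$. In both cases $V\le0$, so the menu is attainable.

Now suppose that $\eta>2s$. Let $w$ attain the minimum in Definition 4.1, and take two actions with losses $w$ and $-w$. For the menu of forecasts that are precise on $W$, we have $U\le0$. A constant rule has worst-case loss $\eta\max(\pm w)>0$, since $w$ takes both signs. Against any other rule, the bookie can put the contamination on a pair with loss $\max|w|\ge1/2$. The expected loss is then at least $-(1-\eta)s+\eta/2>0$. Thus $V>0$. ∎

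**Proof of Theorem 4.3:** Let $Z=\{w:E_{\Pr_0}[w(Y)\mid X]=0\}$. This is the kernel of the matrix of $\Pr_0$. It has dimension $m-r$ and contains no nonzero constant.

(a) If $r=1$, announce $\Delta(\mathcal Y)$. Otherwise, choose a linear complement $W$ of $Z$ that contains the constants. Then $s(W)>0$. Since $\dim W=r$, forecasts that are precise on $W$ have dimension at most $m-r$. Apply Theorem 4.2.

(b) For $R\in\mathcal M_k$, having constant expectation on $R$ imposes at most $k$ linear conditions on $w$. So some $w\in Z$ with $\operatorname{osc}w=1$ has this property. Changing its sign if necessary, we get $\overline E_Rw\le0$.

Take as the losses of the actions a finite $\varepsilon$-net, in the maximum norm, of the compact set $\{w\in Z:\operatorname{osc}w=1\}$. Then $U\le\varepsilon$. Every decision rule has expected loss 0 under $\Pr_0$. Each $w$ in the net satisfies $0=E_\mu w\le\max w-\min_y\mu(y)$, so contamination gives $V\ge\eta\min_y\mu(y)$. Let $\varepsilon\to0$.

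For the last claim, note that $\kappa$ is monotone in $\mathcal P$. A sufficiently small neighborhood of $\Pr_0$ lies in the set $\mathcal N_\eta$ of (a), and contains $\mathcal N_{\eta'}$ for some $\eta'>0$. ∎

**Proof of Theorem 4.4:** Write $q_x=\Pr_0(\cdot\mid X=x)$. For $\theta\in[0,1/2]$ and a *label* $i\in\mathcal X$, let $p_i=(1-\theta)q_i+\theta\mu$. The $q_x$ span $\mathbb R^{\mathcal Y}$. So do the $p_i$, because $\mu=\sum_i\pi(i)p_i$.

For a family $v=(v_i)$ of functions with $E_{p_i}v_i=0$, put $\|v\|=\max_{i,y}|v_i(y)|$ and

$$G(v)=\sum_x\pi(x)\Big(\sum_i\pi(i)E_{q_x}v_i-\min_iE_{q_x}v_i\Big)\ge0 .$$

If $G(v)=0$, then for each $x$ the value $E_{q_x}v_i$ does not depend on $i$. So all the $v_i$ are equal. Their common value is orthogonal to every $p_i$, and hence is zero. By compactness and homogeneity, there is a $c_0>0$ such that $G(v)\ge c_0\|v\|$ for all such $\theta$ and $v$. Take $c=\min(1,c_0/2)$ and $\theta=1/n$.

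The agent chooses a label $i_t$ and announces $p_{i_t}$. She works in periods of $n$ rounds. At the start of a period, let $S_i$ be the sum of $e_{y_t}-p_i$ over the earlier rounds with label $i$, and let $v_i(y)=S_i\cdot(e_y-p_i)$. In the first $n-1$ rounds she takes $i_t=x_t$. In the last she takes a label that minimizes $E_{q_{x_t}}v_i$.

Over the period, $\Psi=\sum_i\|S_i\|_2^2$ increases by at most $2\sum_tv_{i_t}(y_t)+2n^2$. If every round were drawn from $\Pr_0$, the sum $\sum_tv_{i_t}(y_t)$ would have expectation

$$(n-1)\sum_i\pi(i)E_{q_i}v_i+\sum_i\pi(i)E_\mu v_i-G(v)=n\sum_i\pi(i)E_{p_i}v_i-G(v)=-G(v).$$

The rules are fixed at the start of the period. So against any bookie the expectation is at most $-(1-\eta)G(v)+n\eta\|v\|$. This is at most 0, since $\eta\le1/2$ and $n\eta\le c_0/2$.

Thus $E\Psi=O(T)$ after $T$ rounds. At the end of each period, $K_T\le\frac12\sum_i\|S_i\|_1$, and so $EK_T^2=O(T)$. By Borel–Cantelli, $K_T/T\to0$ almost surely along the squares. Since one round changes $K_T$ by at most 1, the same holds along all $T$. ∎

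Both logarithmic bounds rest on the following lemma, which uses an exponential drift argument of the kind developed by Hajek [1982]. Say that a finite menu $\mathcal F$ has *margin* $h\in(0,1]$ for $\mathcal P$ if, for every family $(w_R)_{R\in\mathcal F}$ of functions on $\mathcal Y$, some rule $f$ with values in $\mathcal F$ satisfies

$$E_{\Pr}\big[w_{f(X)}(Y)-\overline E_{f(X)}w_{f(X)}+h\operatorname{osc}w_{f(X)}\big]\le0\quad\text{for all }\Pr\in\mathcal P.\tag{5}$$

We allow $f$ to be randomized, in which case the expectation includes its coins.

**Lemma A.1:** *If $\mathcal F$ has margin $h$, some strategy with forecasts in $\mathcal F$ has $EK_T=O(\log T)$, uniformly over bookies. It is deterministic if the rules in (5) are.*

**Proof:** Let $N_R$ be the vector that counts the outcomes in rounds with forecast $R$. Let $z_R$ be $N_R$ minus its Euclidean projection onto the cone generated by $R$. Put

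$$D_R=\|z_R\|_2,\qquad\psi_R=\sqrt{1+D_R^2},\qquad\gamma=\frac h{2\sqrt m}.$$

Projection onto a cone gives $\overline E_Rz_R\le0$ and $z_R\cdot N_R=D_R^2$. So a nonzero $z_R$ has both a nonpositive and a positive entry. It follows that $\operatorname{osc}z_R\ge D_R/\sqrt m$.

If $R$ is announced and $y$ occurs, then $D_R^2$ increases by at most $2z_R(y)+1$. Hence $\psi_R$ increases by at most $(z_R(y)+\frac12)/\psi_R$. It also changes by at most 1 in absolute value. So $\Phi=\sum_Re^{\gamma\psi_R}$ increases by at most

$$\gamma e^{\gamma\psi_R}\Big(\frac{z_R(y)+\frac12}{\psi_R}+\gamma\Big).$$

In each round, use the rule given by (5) for $w_R=\gamma e^{\gamma\psi_R}z_R/\psi_R$. The conditional expected increase of $\Phi$ is then at most

$$\sup_{D\ge0}\ \gamma e^{\gamma\sqrt{1+D^2}}\Big(\frac{\frac12-2\gamma D}{\sqrt{1+D^2}}+\gamma\Big).$$

This is finite, since the expression in parentheses tends to $-\gamma$. Thus $E\Phi=O(T)$, and Jensen's inequality gives $E\max_RD_R=O(\log T)$.

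Finally, write the projection of $N_R$ as $n'q$ with $q\in R$. Then $|n_R-n'|\le\|z_R\|_1$, so $\frac12\|N_R-n_Rq\|_1\le\|z_R\|_1$. Therefore $K_T\le\sqrt m\sum_RD_R$. ∎

**Proof of Theorem 5.1:** Let $\rho>0$ be a lower bound on $\Pr(y\mid x)$ over all $x$, $y$, and $\Pr\in\mathcal P$. Put $h=\eta\rho/2$, and let $\mathcal F\subseteq\mathcal M$ be a finite $h$-net. Given $(w_R)_{R\in\mathcal F}$, define

$$L(y,R)=w_R(y)-\overline E_Rw_R-h\operatorname{osc}w_R .$$

Then $U(\mathcal M,L)\le0$. By Theorem 3.1, some deterministic rule $f$ has expected loss at most 0 throughout $\mathcal P^\eta$.

Given $\Pr\in\mathcal P$, let $Q$ have the same marginal on $\mathcal X$ and, given $x$, put $Y$ at a maximizer of $w_{f(x)}$. Replacing $\Pr$ by $(1-\eta)\Pr+\eta Q$ raises the expected loss of $f$ by at least $\eta\rho\,E_{\Pr}\operatorname{osc}w_{f(X)}$. Since $\eta\rho=2h$, this proves (5), and Lemma A.1 applies.

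For the second claim, let $\eta^*$ be the supremum of those $\eta$ for which $\mathcal M$ is attainable for $\mathcal P^\eta$, or 0 if there are none. If $\eta<\eta'\le1$, then $\mathcal P^\eta$ is positive, and $\mathcal P^{\eta'}$ is its contamination at level $(\eta'-\eta)/(1-\eta)$. So the first claim applies below $\eta^*$. Above $\eta^*$, use Theorem 3.1(a) and $K_T\le T$. ∎

**Proof of Theorem 5.2:** Suppose that all members of $\mathcal P$ have rank $m$. By Theorem 4.2 and the preceding proof, each $\Pr\in\mathcal P$ has a neighborhood $\{\Pr\}^\eta$ for which some finite precise menu has a positive margin. Finitely many of these neighborhoods cover $\mathcal P$. Let $\mathcal F$ be the union of their menus and $h$ the least of their margins.

Given $(w_R)$, each $\Pr\in\mathcal P$ has a deterministic rule that satisfies the inequality in (5). There are finitely many such rules, and $\mathcal P$ is compact and convex. By the minimax theorem, one randomized rule satisfies the inequality for all $\Pr\in\mathcal P$. Apply Lemma A.1.

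Otherwise, choose $\Pr\in\mathcal P$ and $w$ with $\operatorname{osc}w=1$ and $E_{\Pr}[w(Y)\mid X]=0$. Let the bookie always use $\Pr$. For each distribution $q$, fix a sign $\sigma(q)$ with $\sigma(q)E_qw\le0$. If the forecasts are $\{q_t\}$, then (1) gives

$$K_T\ge M_T:=\sum_{t\le T}\sigma(q_t)w(y_t).$$

The process $M_T$ is a mean-zero martingale with increments bounded by 1. It has $EM_T^2=T\,E_{\Pr}w(Y)^2$ and $EM_T^4=O(T^2)$. Since $K_T\ge0$, Hölder's inequality gives

$$EK_T\ge\tfrac12E|M_T|\ge\frac{(EM_T^2)^{3/2}}{2(EM_T^4)^{1/2}}=\Omega(\sqrt T).\quad∎$$

**Proof of Theorem 5.3:** For $\mathcal D_N$, a deterministic rule amounts to a mixture of actions whose weights are multiples of $1/N$. So $\kappa$ is the worst error in rounding an optimal mixture. Such approximate Carathéodory problems are known to be governed by discrepancy [Reis and Rothvoss 2022].

For the upper bound, we use the following consequence of the theorems of Spencer [1985] and of Lovász, Spencer, and Vesztergombi [1986]. If a matrix $B$ has entries in $[-1,1]$ and at most $m+1$ rows and columns, then every real vector $u$ can be rounded, each coordinate up or down, to an integer vector $u'$ with $\|B(u'-u)\|_\infty=O(\sqrt m)$.

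Let $L$ be normalized, with $\operatorname{val}(L)=0$. Some optimal mixture $\alpha$ uses at most $m$ actions. Each of them has mean loss 0 under a maximin distribution, so its losses lie in $[-1,1]$. Round $N\alpha$, taking for $B$ their loss matrix together with a row of ones. The resulting nonnegative integers sum to $N+O(\sqrt m)$. Adding or removing $O(\sqrt m)$ units makes the sum exactly $N$. Thus $V=O(\sqrt m/N)$.

For the lower bound with $m\ge4$, let $k$ be a power of 2 with $m/4<k\le m/2$, and let $H$ be a $k\times k$ Hadamard matrix. Let $\lambda$ be the distribution on $k$ actions whose first $k-1$ weights are $1/(2N)$. Since $k$ is even, every weight of $\lambda$ is at distance $1/(2N)$ from the multiples of $1/N$. Label $2k$ of the outcomes $(i,\pm)$, and put

$$L((i,\pm),a)=\pm\tfrac14\big(H_{ia}-(H\lambda)_i\big).$$

Give the other outcomes loss 0. This loss function is normalized, and the mixture $\lambda$ shows that $\operatorname{val}(L)\le0$. Any mixture $\alpha$ whose weights are multiples of $1/N$ has worst-case loss

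$$\tfrac14\|H(\alpha-\lambda)\|_\infty\ge\tfrac14\|\alpha-\lambda\|_2\ge\frac{\sqrt k}{8N}.$$

For $m=2,3$, use $k=2$ and only the row $(1,-1)$, which gives the bound $1/(4N)$. ∎

## References

Abernethy, J., P. Bartlett, and E. Hazan (2011). Blackwell approachability and no-regret learning are equivalent. In *Proceedings COLT '11*.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics 6*, 1–8.

Dawid, A. P. (1982). The well-calibrated Bayesian. *Journal of the American Statistical Association 77*, 605–610.

Dawid, A. P. (1985). Comment: The impossibility of inductive inference. *Journal of the American Statistical Association 80*, 340–341.

de Farias, D. P. and N. Megiddo (2006). Combining expert advice in reactive environments. *Journal of the ACM 53*, 762–799.

Dvoretzky, A., A. Wald, and J. Wolfowitz (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics 22*, 1–21.

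Foster, D. P. (1999). A proof of calibration via Blackwell's approachability theorem. *Games and Economic Behavior 29*, 73–78.

Foster, D. P. and S. Hart (2021). Forecast hedging and calibration. *Journal of Political Economy 129*, 3447–3490.

Foster, D. P. and R. Vohra (1998). Asymptotic calibration. *Biometrika 85*, 379–390.

Fröhlich, C. and R. C. Williamson (2024). Scoring rules and calibration for imprecise probabilities. arXiv:2410.23001.

Grünwald, P. D. and J. Y. Halpern (2008). A game-theoretic analysis of updating sets of probabilities. In *Proceedings UAI '08*. arXiv:1407.7190.

Grünwald, P. D. and J. Y. Halpern (2011). Making decisions using sets of probabilities: Updating, time consistency, and calibration. *Journal of Artificial Intelligence Research 42*. arXiv:1401.3906.

Gupta, C. and A. Ramdas (2022). Faster online calibration without randomization: Interval forecasts and the power of two choices. In *Proceedings COLT '22*.

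Haghtalab, N., M. Qiao, K. Yang, and E. Zhao (2024). Truthfulness of calibration measures. In *Proceedings NeurIPS '24*.

Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability 14*, 502–525.

Kakade, S. M. and D. P. Foster (2008). Deterministic calibration and Nash equilibrium. *Journal of Computer and System Sciences 74*, 115–130.

Lovász, L., J. Spencer, and K. Vesztergombi (1986). Discrepancy of set-systems and matrices. *European Journal of Combinatorics 7*, 151–160.

Mannor, S. and G. Stoltz (2010). A geometric proof of calibration. *Mathematics of Operations Research 35*, 721–727.

Oakes, D. (1985). Self-calibrating priors do not exist. *Journal of the American Statistical Association 80*, 339.

*Optimal Sequential Calibration* (2026). Preprint, arXiv:2612.31356.

Qiao, M. and G. Valiant (2021). Stronger calibration lower bounds via sidestepping. In *Proceedings STOC '21*.

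Reis, V. and T. Rothvoss (2022). Approximate Carathéodory bounds via discrepancy theory. Preprint.

Seidenfeld, T. and L. Wasserman (1993). Dilation for sets of probabilities. *Annals of Statistics 21*, 1139–1154.

Spencer, J. (1985). Six standard deviations suffice. *Transactions of the American Mathematical Society 289*, 679–706.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings ICML '03*.
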